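# Model-Based Extended State Observers without Relative Degree Assumptions: Existence for Prescribed Delays and Least Order for a Common Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-based extended state observer (MB-ESO) of Chen, Gao and Lin is designed to reconstruct arbitrary disturbances exactly, after a delay, in square discrete-time plants with a vector relative degree and no invariant zeros. This paper treats all observable linear time-invariant plants with noise-free measurements, any number of sensors and any prescribed delays. A constant-gain MB-ESO, supplemented if necessary by memory registers, can be made exact after finitely many steps if and only if the plant is left invertible, its invariant zeros are at the origin, and the delays respect causality. When all channels have the same delay, or when the plant is square, the least number of extended states is given by a closed formula. This number is optimal among all observers consisting of a plant copy and innovation-driven extended states, with continuous or semialgebraic, possibly time-varying, corrections. With fewer states, some disturbance makes the error unbounded. For unequal delays in nonsquare plants, lower and upper bounds are obtained. For plants with stable zeros, the results hold asymptotically, and the observer can be tuned to have decoupled, monotone step responses.

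## 1. Introduction

Recovering an unknown input from measured outputs is a classical problem. System inversion [2], delayed unknown input observers [3] and deadbeat input reconstructors [4] solve it under conditions on left invertibility and invariant zeros. In those theories, the structure of the estimator may be chosen freely.

Augmented system observers (ASOs) have a prescribed structure. They run a copy of the plant, append extended states that carry the disturbance estimate, and correct both by the output error. Examples are extended state observers (ESOs) [5], proportional-integral observers [6] and generalized ESOs [7]. Following a single-output result [8], Chen, Gao and Lin [1] studied when such an observer is exact for arbitrary disturbances. They assume a square plant with a vector relative degree $\{r_1,\dots,r_p\}$ whose sum is the state dimension. Their Theorem 1 states that the MB-ESO attains the delays $r_i+1$ when the disturbance gain matrix $V_0$ is diagonal. Their Theorem 2 states that a generalized observer (GMB-ESO), which has additional delay lines, attains the common delay $r_{\max}+1$. The subsequent work [9] keeps the relative degree assumption.

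Three questions remain. (i) Can the relative degree assumption be removed? (ii) What do redundant sensors contribute? (iii) How many extended states are needed, and can nonlinear or time-varying corrections reduce this number?

The closest tools come from decoupling by linear state feedback. They include the Falb–Wolovich construction [11], the essential orders [12] and dynamic decoupling [13]. Loiseau [14] determined which infinite zero orders can be assigned by nonregular feedback. Related dominance conditions occur in the work on Morgan's problem [15–17]. For square invertible plants, the output injections that produce a vector relative degree are described in [10]. The design below draws on these ideas in dual form. To our knowledge, the resulting characterization of ESOs and the count of extended states, including its validity for nonlinear and time-varying observers, are new. Table 1 gives a comparison.

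**Table 1.** Exact reconstruction of $p$ disturbances from $q$ sensors.

| Observer | Sensors | Plant condition | Delays | Least number of extended states |
|---|---|---|---|---|
| MB-ESO [1] | $q=p$ | Full vector relative degree, diagonal $V_0$ | $r_i+1$ | Not addressed |
| GMB-ESO [1, 9] | $q=p$ | Full vector relative degree | $r_{\max}+1$ | Not addressed |
| This paper | Any $q$ | Left invertible, zeros at the origin (also necessary) | All feasible delays | Determined for a common delay or $q=p$ |

The contributions are the following.

**1) Existence conditions.** For every observable plant and every delay vector, Theorem 1 gives necessary and sufficient conditions for exact and for asymptotic reconstruction. It also supplies a constant gain and, in the exact case, a settling time.

**2) A lower bound for nonlinear and time-varying observers.** Theorem 2 bounds the number of extended states of every ASO with continuous or semialgebraic corrections whose error is bounded for each disturbance.

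**3) The least number of extended states.** For a common delay, and for arbitrary delays in square plants, a linear constant-gain observer attains this bound (Theorem 3). In these cases, we also determine exactly when the original MB-ESO suffices. The plant conditions in [1, Theorem 1] turn out to be neither necessary nor sufficient for a suitable gain to exist.

**4) Monotone transients.** The error formula of [1, Theorem 3] is extended to all observable, left invertible plants with stable zeros (Theorem 4).

Section 2 states the problem and Section 3 constructs the observer. Section 4 proves the theorems, Section 5 gives examples, and Section 6 concludes.

*Notation:* $\mathbf e_i$ is the $i$-th unit vector and $E_i$ is the $i$-th column of $E$. The unit delay is $w=z^{-1}$. A sequence $\phi$ that vanishes for all sufficiently negative times is identified with the formal Laurent series $\sum_k\phi(k)w^k$. The ring of real formal power series in $w$ is $\mathcal R$. A matrix is *unimodular* if it is invertible over $\mathcal R$. Vector inequalities are componentwise.

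## 2. Problem Formulation and Preliminaries

Consider the plant

$$x(k+1)=Ax(k)+Bu(k)+Ef(k),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$, $f\in\mathbb R^p$, $y\in\mathbb R^q$ and a known input $u$. The disturbance is an arbitrary sequence, with $f(k)=0$ for $k<0$. Write $\Sigma=(A,E,C)$ and $G(w)=wC(I-wA)^{-1}E$. The triple $\Sigma$ is *left invertible* if $G$ has rank $p$, and *square* if $q=p$.

**Assumption 1.** The pair $(A,C)$ is observable and $C$ has full row rank.

This does not restrict disturbance reconstruction, since linearly dependent sensors can be dropped and unobservable states can be factored out.

An *ASO with $m$ extended states* is a system

$$\begin{aligned}\hat x(k+1)&=A\hat x(k)+Bu(k)+\alpha_k(\xi(k),\nu(k)),\\ \xi(k+1)&=\beta_k(\xi(k),\nu(k)),\qquad \hat f(k)=\gamma_k(\xi(k)),\end{aligned}\tag{2}$$

where $\xi\in\mathbb R^m$ and $\nu=y-C\hat x$ is the innovation. The maps $\alpha_k,\beta_k$ are either all continuous or all semialgebraic. The maps $\gamma_k$ are arbitrary. This class contains both observers of [1], and it allows time-varying gains, continuous nonlinear gains and sign-function corrections.

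For a vector $d$ of positive integers, put $\varepsilon_i(k)=\hat f_i(k)-f_i(k-d_i)$. An ASO is *exact with delay $d$* if $\varepsilon(k)$ is eventually zero for all initial states, inputs and disturbances. It is *asymptotic with delay $d$* if $\varepsilon(k)\to0$ for all of them. The delay is *common* if $d_1=\dots=d_p=\bar d$.

A *chain* of length $l\ge1$ has states $\zeta_1,\dots,\zeta_l$, output $\zeta_1$, and equations $\zeta_a(k+1)=\zeta_{a+1}(k)$ for $a<l$. It is *driven* if $\zeta_l(k+1)$ equals an input, and *free* if $\zeta_l(k+1)=0$.

**Lemma 1** (Morse [18]). *Let $\Sigma$ be left invertible, with $C$ of full row rank. There are matrices $F,K$ and bases of the state, input and output spaces in which $(A+EF-KC,E,C)$ is the direct sum of*

- *an autonomous block without outputs, with characteristic polynomial $\chi$;*
- *$p$ driven chains, of lengths $n_1,\dots,n_p$;*
- *$q-p$ free chains, of lengths $\sigma_1,\dots,\sigma_{q-p}$.*

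*The polynomial $\chi$ and the two lists are invariant under state feedback, output injection and changes of bases.*

The roots of $\chi$ are the invariant zeros, at which $\left[\begin{smallmatrix}zI-A&-E\\C&0\end{smallmatrix}\right]$ loses column rank. The $n_i$ are the infinite zero orders, and the $\sigma_j$ are the left Kronecker indices of this pencil. The transformations in Lemma 1 multiply $G$ by unimodular matrices. Hence

$$G=U_1\begin{bmatrix}\Lambda\\0\end{bmatrix}U_2,\qquad \Lambda=\operatorname{diag}(w^{n_i}),\tag{3}$$

with $U_1,U_2$ unimodular. For a square triple, taking the determinant of the pencil gives

$$\chi(z)=\text{const}\cdot\det(zI-A)\det G(1/z).\tag{4}$$

Define two $\mathcal R$-modules of Laurent series,

$$\mathcal L=\{\phi:G\phi\in\mathcal R^q\},\qquad \mathcal L_d=\operatorname{diag}(w^{1-d_i})\mathcal R^p.\tag{5}$$

The module $\mathcal L$ consists of the disturbances that produce no output before time $0$. It is unchanged by output injection and by changes of the output basis. If $\Sigma$ is not left invertible, then $\mathcal L$ contains all shifts of a nonzero element of $\ker G$, so $\mathcal L\not\subset\mathcal L_d$ for every $d$.

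If $\Sigma$ is left invertible, then $\mathcal L=U_2^{-1}\Lambda^{-1}\mathcal R^p$. Let $1-d_i^*$ be the lowest exponent of $w$ occurring in the $i$-th component of an element of $\mathcal L$. Then $d_i^*\ge2$ and $\max_i d_i^*=1+\max_i n_i$. The integers $d_i^*-1$ are the duals of the essential orders [12].

The inequality $d\ge d^*$ is equivalent to $\mathcal L\subset\mathcal L_d$. It also means that

$$Q=\operatorname{diag}(w^{d_i-1})U_2^{-1}\Lambda^{-1}$$

has entries in $\mathcal R$. In this case, let $\operatorname{diag}(w^{\delta_i})$ be the Smith form of $Q$. Then

$$\mathcal L_d/\mathcal L\cong\bigoplus_i\mathcal R/w^{\delta_i}\mathcal R,\qquad \sum_i\delta_i=\sum_i(d_i-1-n_i).\tag{6}$$

For a common delay, $\delta_i=\bar d-1-n_i$.

For a square triple, $\mathcal L=\mathcal L_d$ holds exactly when $G\operatorname{diag}(w^{1-d_i})$ is unimodular. Equivalently, all $d_i\ge2$ and

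$$CA^aE_i=0\ \ (0\le a<d_i-2),\qquad V=[CA^{d_1-2}E_1,\dots,CA^{d_p-2}E_p]\ \text{is nonsingular}.\tag{7}$$

The numbers of extended states will be expressed through

$$m_-(d)=p+\max_{c=0,1,2,\dots}\Big\{\sum_{i=1}^p\min(c,\delta_i)-\sum_{j=1}^{q-p}\min(c,\sigma_j)\Big\},\tag{8}$$

$$m_+(d)=p+\max\Big\{0,\ \sum_{i=1}^p\delta_i-(q-p)\Big\}.\tag{9}$$

**Lemma 2.** *Let $\Sigma$ be as in Lemma 1. The space $\mathcal B_c$ of output windows $(y(0),\dots,y(c-1))$, taken over all $x(0)$ and $f$ with $u=0$, has dimension $pc+\sum_j\min(c,\sigma_j)$.*

**Proof.** State feedback does not change $\mathcal B_c$. Output injection and changes of the output basis act on it by invertible block triangular maps. We may therefore use the normal form. A driven chain produces every scalar sequence. A free chain of length $\sigma_j$ produces exactly the sequences that vanish from time $\sigma_j$ on. $\square$

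## 3. Model-Based Extended State Observer Design

The design has two stages. The free chains are first used as memory, which yields a square system satisfying (7). The gain is then computed from this square system.

### 3.1. An MB-ESO with Registers

For $\mu\ge0$, append $\mu$ states that are identically zero and regard them as measured. Thus $x_\mu=(x,0)$, $y_\mu=(y,0)$ and

$$A_\mu=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad B_\mu=\begin{bmatrix}B\\0\end{bmatrix},\quad E_\mu=\begin{bmatrix}E\\0\end{bmatrix},\quad C_\mu=\begin{bmatrix}C&0\\0&I_\mu\end{bmatrix}.$$

The triple $\Sigma_\mu=(A_\mu,E_\mu,C_\mu)$ has the same $\chi$, $n_i$ and $\mathcal L$ as $\Sigma$, and $\mu$ additional free chains of length one. The *MB-ESO with $\mu$ registers* is

$$\begin{aligned}\hat x_\mu(k+1)&=A_\mu\hat x_\mu(k)+B_\mu u(k)+E_\mu\hat f(k)+L_1\big(y_\mu(k)-C_\mu\hat x_\mu(k)\big),\\ \hat f(k+1)&=\hat f(k)+L_2\big(y_\mu(k)-C_\mu\hat x_\mu(k)\big).\end{aligned}\tag{10}$$

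Writing $\hat x_\mu=(\hat x,\eta)$ gives $y_\mu-C_\mu\hat x_\mu=(\nu,-\eta)$. So (10) is an ASO with $\xi=(\hat f,\eta)$ and $m=p+\mu$. For $\mu=0$, it is the MB-ESO of [1].

With $e=(x_\mu-\hat x_\mu,\ f-\hat f)$ and $\Delta f(k)=f(k+1)-f(k)$, the error satisfies

$$e(k+1)=Me(k)+\begin{bmatrix}0\\I_p\end{bmatrix}\Delta f(k),\qquad M=\begin{bmatrix}A_\mu-L_1C_\mu&E_\mu\\-L_2C_\mu&I_p\end{bmatrix}.\tag{11}$$

The last $p$ coordinates of an error vector are called its *$f$-part*.

### 3.2. Reduction to a Square System

A *reduction* of $\Sigma$ is a triple $(A-KC,E,HC)$ with $H$ of full row rank. It is *neutral* if it is left invertible and its zero polynomial is $z^l\chi(z)$ for some $l\ge0$. A neutral reduction of a neutral reduction is again a neutral reduction.

**Lemma 3.** *Let $\Sigma$ be as in Lemma 1, and select a free chain, of length $\sigma$. Each of the following can be achieved by a neutral reduction $\Sigma'$ with $q-1$ outputs whose free lengths are the remaining ones.*

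*(a) $\mathcal L'=\mathcal L$, and the driven lengths are unchanged.*

*(b) $\mathcal L'=\mathcal L+\mathbb R\phi$, for any given $\phi\notin\mathcal L$ with $w\phi\in\mathcal L$.*

*(c) One driven length $a$ is replaced by $a+s$, for any $1\le s\le\sigma$.*

*(d) Two driven lengths $a<b$ are replaced by $a+g$ and $b+s-g$, for any $1\le g\le s\le\sigma$ with $g\le b-a$.*

**Proof.** Take $F,K$ and the state and output bases from Lemma 1. Let $y_0$ be the output of the selected chain, which is also a state coordinate. Replacing $(F,K)$ by $(F-F_1C,K-EF_1)$ does not change $A+EF-KC$. We may therefore assume that $Fx$ does not depend on $y_0$.

The triple $\Sigma_K=(A-KC,E,C)$ is the normal form driven by $f-Fx$. Its free chains are autonomous, and $y_0$ enters none of its state equations. Its transfer matrix is $\left[\begin{smallmatrix}\bar G\\0\end{smallmatrix}\right]$ with $\bar G$ square, and $\mathcal L=\bar G^{-1}\mathcal R^p$.

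*Feeding* a signal $v$ into a chain at depth $g$ means adding $v(k)$ to the equation for $\zeta_g(k+1)$. This adds $w^gv$ to the output of the chain. Each construction below feeds outputs into chains and deletes one output. Applied to $\Sigma_K$, it gives a reduction $\Sigma'$. Applied to the normal form, it gives $\Sigma'$ under the feedback $F$. The invariants of $\Sigma'$ can thus be computed in the normal form, while $\mathcal L'$ is computed from $\Sigma_K$.

(a) Delete $y_0$. This removes a zero row from the transfer matrix.

(b) We have $\bar G\phi\in w^{-1}v+\mathcal R^p$ for a constant vector $v\ne0$. Transform the outputs of the driven chains by a nonsingular $T$ with $Tv=\mathbf e_1$. Feed the first transformed output into the selected chain at depth one, and delete that output. Since $y_0$ enters no state equation, the nonzero rows of the new transfer matrix form $\operatorname{diag}(w,1,\dots,1)T\bar G$. Hence

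$$\mathcal L'=(T\bar G)^{-1}(\mathcal R^p+\mathbb Rw^{-1}\mathbf e_1)=\mathcal L+\mathbb R\phi.$$

(c) Feed the output of the driven chain into the selected chain at depth $s$, and delete that output. In the normal form, the transfer function $w^a$ becomes $w^{a+s}$.

(d) Let $y_1,y_2$ be the outputs of the chains of lengths $a,b$. Feed $y_1$ into the second chain at depth $g$ and into the selected chain at depth $s$. Then delete $y_1$. In the normal form, the transfer matrix from the two inputs to $(y_2,y_0)$ is

$$\begin{bmatrix}w^{a+g}&w^b\\w^{a+s}&0\end{bmatrix}.$$

Its entries have greatest common divisor $w^{a+g}$, and its determinant is $-w^{a+b+s}$. Its Smith exponents are therefore $a+g$ and $b+s-g$. By (3), these are the new driven lengths.

In all four cases, the modified normal form is the direct sum of the autonomous block, the untouched free chains and a square system. The square system has no signal loop, so its state matrix is nilpotent. The determinant of its transfer matrix is a nonzero monomial. By (4), its zero polynomial is a power of $z$. Thus $\Sigma'$ is neutral and has the stated free lengths. $\square$

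The second case of the next lemma is, in dual form, the equal-order case of the assignment problem solved by Loiseau [14]. We give a direct proof because the finite zeros must also be controlled.

**Lemma 4.** *Let $\Sigma$ be as in Lemma 1 and let $d\ge d^*$. Suppose that either (i) $q-p\ge\sum_i\delta_i$, or (ii) the delay is common and*

$$\sum_j\min(c,\sigma_j)\ge\sum_i\min(c,\delta_i)\qquad\text{for all integers }c\ge1.\tag{12}$$

*Then $\Sigma$ has a square neutral reduction whose module (5) is $\mathcal L_d$.*

**Proof.** (i) Multiplication by $w$ is nilpotent on $\mathcal L_d/\mathcal L$. If this quotient is nonzero, there is $\phi\in\mathcal L_d\setminus\mathcal L$ with $w\phi\in\mathcal L$. Lemma 3(b) then lowers the dimension of the quotient by one. Apply it $\sum_i\delta_i$ times, and remove the remaining free chains by Lemma 3(a).

(ii) Start with $s_j=\sigma_j$. While $\sum_js_j>\sum_i\delta_i$, decrease a largest $s_j$ by one. This changes $\sum_j\min(c,s_j)$ only for those $c$ at which it equals $\sum_js_j$, so (12) remains true for the $s_j$.

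The two lists now have the same total. Sort them in decreasing order, numbering the chains accordingly, and pad them with zeros. The two sides of (12) are partial sums of the conjugate partitions. Conjugation reverses the dominance order [19, I.(1.11)], so

$$s_1+\dots+s_r\le\delta_1+\dots+\delta_r\qquad\text{for all }r.\tag{13}$$

We use induction on the number of nonzero $s_j$. If there are none, all $\delta_i$ vanish and Lemma 3(a) completes the proof. Otherwise put $s=s_1\le\delta_1$, and choose $i$ with $\delta_i\ge s>\delta_{i+1}$. Select the free chain belonging to $s_1$.

If $\delta_{i+1}=0$, apply Lemma 3(c) to $n_i=\bar d-1-\delta_i$. Otherwise apply Lemma 3(d) with $a=n_i$, $b=n_{i+1}$ and $g=s-\delta_{i+1}$. This is allowed because $1\le g\le s$ and $g\le\delta_i-\delta_{i+1}=b-a$.

In both cases, the pair $\delta_i,\delta_{i+1}$ is replaced by $\delta_i+\delta_{i+1}-s$ and $0$. The first of these lies between $\delta_{i+1}$ and $\delta_i$. The $r$-th partial sum of the new sorted list is therefore unchanged for $r<i$, and equals $\delta_1+\dots+\delta_{r+1}-s$ for $r\ge i$. By (13), it is at least $s_2+\dots+s_{r+1}$. Thus (13) holds for the new lists, and their totals agree. $\square$

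### 3.3. The Observer Gain

Let $(\bar A,\bar E,\bar C)=(A_\mu-KC_\mu,E_\mu,HC_\mu)$ be a square neutral reduction of $\Sigma_\mu$ with module $\mathcal L_d$. It satisfies (7), and $V$ denotes the corresponding matrix. Choose $\omega_i\in[0,1)$ and put

$$\pi_i(z)=(z-\omega_i)^{d_i},\qquad \psi_i(z)=\frac{\pi_i(z)-\pi_i(1)}{z-1}.$$

The gain, an adaptation of the dual of the Falb–Wolovich feedback [11], is

$$L_1=K+[\psi_1(\bar A)\bar E_1,\dots,\psi_p(\bar A)\bar E_p]V^{-1}H,\qquad L_2=\operatorname{diag}(\pi_i(1))V^{-1}H.\tag{14}$$

**Lemma 5.** *With the gain (14), the following hold.*

*(i) There are independent $M$-invariant subspaces $\mathcal S_1,\dots,\mathcal S_p$ with $\dim\mathcal S_i=d_i$ and $\pi_i(M)\mathcal S_i=0$. The $f$-part of every vector in $\mathcal S_i$ is a multiple of $\mathbf e_i$.*

*(ii) The transfer matrix from $\Delta f$ to $f-\hat f$ is $\operatorname{diag}(\psi_i/\pi_i)$.*

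*(iii) The map induced by $M$ modulo $\bigoplus_i\mathcal S_i$ has characteristic polynomial $z^l\chi(z)$ for some $l\ge0$.*

**Proof.** (i) Put $g_{i,a}=\bar A^a\bar E_i$ for $0\le a\le d_i-2$. By (7), $V^{-1}\bar Cg_{i,a}$ is zero for $a<d_i-2$ and equals $\mathbf e_i$ for $a=d_i-2$.

These vectors are independent. Given a nontrivial linear relation, let $t$ be the least value of $d_i-2-a$ among its nonzero terms. Applying $V^{-1}\bar C\bar A^t$ would give a nontrivial relation among the $\mathbf e_i$.

Put $A_L=A_\mu-L_1C_\mu$. Then

$$A_Lg_{i,a}=g_{i,a+1}\ \ (a<d_i-2),\qquad A_Lg_{i,d_i-2}=\big(\bar A^{d_i-1}-\psi_i(\bar A)\big)\bar E_i.\tag{15}$$

Since $\psi_i$ is monic of degree $d_i-1$, the matrix $A_L$ acts on $\operatorname{span}_a\{g_{i,a}\}$ as the companion matrix of $\psi_i$. For $b_i=(0,\mathbf e_i)$, equations (11) and (15) give

$$M^a(M-I)b_i=(g_{i,a},0)\ \ (0\le a\le d_i-2),\qquad \psi_i(M)(M-I)b_i=-\pi_i(1)b_i.\tag{16}$$

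The last identity says $\pi_i(M)b_i=0$. Let $\mathcal S_i$ be the cyclic subspace generated by $b_i$. It has the basis consisting of $b_i$ and the $(g_{i,a},0)$, which proves (i).

(ii) By (16), the $f$-part of $\theta(M)b_i$ is $\theta(1)\mathbf e_i$ for every polynomial $\theta$ of degree less than $d_i$. Since $\pi_i(M)b_i=0$,

$$(zI-M)^{-1}b_i=\frac{\theta_z(M)b_i}{\pi_i(z)},\qquad \theta_z(t)=\frac{\pi_i(z)-\pi_i(t)}{z-t}.$$

The claim follows from $\theta_z(1)=\psi_i(z)$.

(iii) The induced map is that of $A_L$ modulo the span of all $g_{i,a}$. Its characteristic polynomial is $\det(zI-A_L)/\prod_i\psi_i$. The companion form (15) gives $\bar C(zI-A_L)^{-1}\bar E=V\operatorname{diag}(1/\psi_i)$. By (4), the polynomial in question is the zero polynomial of $(A_L,\bar E,\bar C)$. This triple differs from the neutral reduction $(\bar A,\bar E,\bar C)$ by an output injection. $\square$

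## 4. Analysis of Disturbance Reconstruction

We first characterize existence, then count the extended states, and finally describe the transients.

### 4.1. Finite-Step Convergence

**Lemma 6.** *Fix an ASO and its initial state, and let $u=0$ and $x(0)=0$. In either of the following cases, some disturbance makes $\varepsilon$ unbounded.*

*(i) For every $R>0$, every finite record $f(0),\dots,f(k_0-1)$ has a continuation with $\|\varepsilon(k)\|\ge R$ at some $k\ge k_0$.*

*(ii) $\mathcal L\not\subset\mathcal L_d$.*

**Proof.** (i) The error $\varepsilon(k)$ does not depend on disturbance values after time $k$. Choose a continuation for $R=1$, keep it up to time $k$, and repeat with $R=2,3,\dots$

(ii) Some $\phi\in\mathcal L$ has $\phi_i(-l)\ne0$ with $l\ge d_i$. After multiplying by $w^{l-d_i}$, we may assume $\phi_i(-d_i)\ne0$. For large $k$, the sequence $w^k\phi$ vanishes before time $k_0$. Adding $\lambda w^k\phi$ to $f$ does not change $y(0),\dots,y(k-1)$, and hence does not change $\hat f(k)$. It changes $f_i(k-d_i)$ by $\lambda\phi_i(-d_i)$. Taking $\lambda$ large reduces the claim to (i). $\square$

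**Theorem 1.** *Under Assumption 1, the following are equivalent for every delay vector $d$.*

*a) Some ASO is exact with delay $d$.*

*b) $\Sigma$ is left invertible, its invariant zeros (if any) are at the origin, and $d\ge d^*$.*

*c) For some $\mu$, observer (10) has a gain for which $M$ is nilpotent and, for all initial states, inputs and disturbances,*

$$\hat f_i(k)=f_i(k-d_i)\quad\text{for all }k\ge d_i+\tau,\qquad \tau=n+p+\mu-\sum_{j=1}^pd_j.\tag{17}$$

*In c), one can take $p+\mu=m_+(d)$. For a common delay, one can take $p+\mu=m_-(d)$.*

*The same statements hold if "exact" is replaced by "asymptotic" in a), the origin is replaced by the open unit disc in b), and c) requires that $M$ be Schur stable and that $\varepsilon$ decay exponentially.*

**Proof.** The implication c) $\Rightarrow$ a) is immediate.

Assume a). Lemma 6(ii) gives $\mathcal L\subset\mathcal L_d$, so $\Sigma$ is left invertible and $d\ge d^*$. Let $\lambda$ be an invariant zero. There is a complex pair $(x_0,f_0)\ne0$ with $(\lambda I-A)x_0=Ef_0$ and $Cx_0=0$. Observability implies $f_0\ne0$.

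The real and imaginary parts of $(\lambda^kx_0,\lambda^kf_0)$ are trajectories with $u=0$ and $y=0$. The observer produces the same estimates for them as for the zero trajectory. Hence $\lambda^kf_0$ must eventually vanish in the exact case, and must tend to zero in the asymptotic case. This proves b).

Assume b). For $\mu=m_+(d)-p$, the triple $\Sigma_\mu$ satisfies Lemma 4(i). For a common delay and $\mu=m_-(d)-p$, it satisfies Lemma 4(ii), because the registers add $\mu$ to the left side of (12). In either case, use (14) with all $\omega_i=0$.

By Lemma 5, the only possible nonzero eigenvalues of $M$ are invariant zeros of $\Sigma$. Moreover, $\psi_i/\pi_i=z^{-1}+\dots+z^{-d_i}$. For $k\ge d_i$, the forced part of $f_i(k)-\hat f_i(k)$ is therefore

$$\sum_{a=1}^{d_i}\Delta f_i(k-a)=f_i(k)-f_i(k-d_i).$$

Consequently, $-\varepsilon_i(k)$ is the $i$-th entry of the $f$-part of $M^ke(0)$. This proves the asymptotic statement.

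If all zeros are at the origin, $M$ is nilpotent. The quotient in Lemma 5(iii) has dimension $\tau$, so $M^\tau e(0)\in\bigoplus_j\mathcal S_j$. Only the component in $\mathcal S_i$ contributes to $\varepsilon_i$, and $M^{d_i}$ annihilates that component. This proves (17). $\square$

**Remark 1.** Conditions of type b) are familiar from unconstrained inversion [2–4]. Theorem 1 shows that the ESO structure with registers requires nothing further. No vector relative degree is needed.

### 4.2. The Least Number of Extended States

The next proof compares the information that an observer must output over a time window with the information available in its extended states and innovations. It uses the Borsuk–Ulam theorem: a continuous map from a sphere in $\mathbb R^b$ to $\mathbb R^{b'}$, with $b'<b$, takes equal values at two antipodal points. This way of finding distant points with the same image is standard [21].

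**Theorem 2.** *Let $\Sigma$ be left invertible, with $C$ of full row rank, and let $d\ge d^*$. Consider any ASO (2) with $m<m_-(d)$ and any initial observer state. Then, with $u=0$ and $x(0)=0$, some disturbance makes $\varepsilon$ unbounded.*

**Proof.** By (8), there is $c\ge0$ such that

$$m+a<b,\qquad\text{where } a=\sum_j\min(c,\sigma_j),\quad b=p+\sum_i\min(c,\delta_i).$$

We verify Lemma 6(i). Fix a record on $[0,k_0)$ and let $f^0$ be its extension by zero. Put

$$k=k_0+\max_id_i,\qquad \mathcal N=w^k\mathcal L\subset w^{k_0}\mathcal R^p.$$

Adding an element of $\mathcal N$ to $f$ leaves $y(0),\dots,y(k-1)$ unchanged. It therefore leaves $\hat x(k)$ and $\xi(k)$ unchanged.

*Step 1: the values to be reconstructed.* Define

$$Pf=\big(f_i(j-d_i)\big)_{1\le i\le p,\ k\le j\le k+c}\in\mathbb R^{p(c+1)}.$$

The map $P$ sends $w^{k_0}\mathcal R^p$ onto $\mathbb R^{p(c+1)}$. It extracts the coefficients of $w^k,\dots,w^{k+c}$ from $\operatorname{diag}(w^{d_i})f$. Since $\operatorname{diag}(w^{d_i})\mathcal N=w^{k+1}Q\mathcal R^p$, the codimension of $P\mathcal N$ is

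$$\dim\frac{\mathcal R^p}{wQ\mathcal R^p+w^{c+1}\mathcal R^p}=\sum_i\min(c+1,\delta_i+1)=b.$$

Choose a $b$-dimensional space $\mathcal V\subset w^{k_0}\mathcal R^p$ of finitely supported sequences that $P$ maps isomorphically onto $(P\mathcal N)^\perp$. Give it the Euclidean norm $\|Pv\|$.

*Step 2: the available information.* Define

$$Y(f)=\big(y(j)-CA^{j-k}\hat x(k)\big)_{k\le j<k+c}.$$

This is an output window generated from the state $x(k)-\hat x(k)$, so $Y(f)\in\mathcal B_c$. For $k\le j<k+c$, (2) gives

$$\nu(j)=y(j)-CA^{j-k}\hat x(k)-\sum_{l=k}^{j-1}CA^{j-1-l}\alpha_l(\xi(l),\nu(l)).$$

By induction, $\xi(k)$ and $Y(f)$ determine $\xi(k),\dots,\xi(k+c)$. They therefore determine $\hat f(k),\dots,\hat f(k+c)$.

Adding $\phi\in\mathcal N$ to $f$ adds to $Y(f)$ the window of $G\phi$ on $[k,k+c)$. Let $\mathcal Y\subset\mathcal B_c$ be the space of these windows. By (3),

$$G\mathcal N=w^kU_1\begin{bmatrix}I_p\\0\end{bmatrix}\mathcal R^p.$$

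Since $U_1$ is unimodular, $\dim\mathcal Y=pc$. Lemma 2 then gives $\dim(\mathcal B_c/\mathcal Y)=a$.

*Step 3: two disturbances with the same estimates.* Consider the map that sends $v\in\mathcal V$ to the pair $(\xi(k),Y)$ produced by $f^0+v$. For every $R>0$, it is continuous on some closed ball of radius $R$.

This is clear for continuous corrections. In the semialgebraic case, the map is semialgebraic, so it is continuous outside the zero set of a nonzero polynomial $\theta$ [20, Ch. 2]. Choose $v_0$ at which the highest-degree part of $\theta$ is nonzero. As $t\to\infty$, the quantity $t^{-\deg\theta}\theta(tv_0+v)$ tends to a nonzero constant, uniformly for $\|Pv\|\le R$. The ball centered at $tv_0$ therefore avoids the zero set for large $t$.

Apply the Borsuk–Ulam theorem on the boundary of this ball to

$$v\mapsto\big(\xi(k),\,Y\bmod\mathcal Y\big)\in\mathbb R^m\times\mathcal B_c/\mathcal Y.$$

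Since $m+a<b$, there are $v,v'$ with equal images and $\|P(v-v')\|=2R$. Choose $\phi\in\mathcal N$ whose output window is $Y(f^0+v)-Y(f^0+v')$.

The disturbances $f^0+v$ and $f^0+v'+\phi$ give the same $\xi(k)$ and the same $Y$. By Step 2, they give the same estimates on $[k,k+c]$. However, orthogonality yields

$$\|P(v-v')-P\phi\|\ge2R.$$

For one of the two disturbances, $\|\varepsilon(j)\|\ge R/\sqrt{c+1}$ at some $j\in[k,k+c]$. Both continue the given record and $R$ is arbitrary, so Lemma 6(i) applies. $\square$

**Remark 2.** Exactness already fails for disturbances of arbitrarily small amplitude. In Step 3, take a small ball of continuity close to the origin. Choose $\phi$ to depend linearly on the required window and to vanish after time $k+c$. Both continuations are then as small as desired, and one of them has a nonzero error. Repeating this as in Lemma 6 makes $\varepsilon(k)\ne0$ infinitely often.

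**Theorem 3.** *Let Assumption 1 and condition b) of Theorem 1 hold. Let $m^*(d)$ be the least number of extended states of an ASO that is exact with delay $d$. Then $m_-(d)\le m^*(d)\le m_+(d)$. For a common delay $\bar d$,*

$$m^*(d)=p+\max_{c=0,1,2,\dots}\Big\{\sum_{i=1}^p\min(c,\bar d-1-n_i)-\sum_{j=1}^{q-p}\min(c,\sigma_j)\Big\}.\tag{18}$$

*For a square plant and any $d\ge d^*$,*

$$m^*(d)=\sum_id_i-\sum_in_i.\tag{19}$$

*In both cases, the constant-gain observer (10) attains the minimum. The same results hold for asymptotic reconstruction under the asymptotic form of b).*

**Proof.** Theorem 2 gives the lower bound. Theorem 1 gives the upper bound and attains $m_-(d)$ for a common delay. If $q=p$, then (6), (8) and (9) give $m_-(d)=m_+(d)=\sum_id_i-\sum_in_i$. $\square$

**Corollary 1.** *Under Assumption 1, consider the MB-ESO of [1], which has no registers.*

*(i) For $q=p$, it can be made exact with delay $d$ if and only if all $d_i\ge2$, condition (7) holds, and all invariant zeros are at the origin.*

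*(ii) For any $q$, it can be made exact with common delay $\bar d$ if and only if $\Sigma$ is left invertible, all invariant zeros are at the origin, $\bar d>\max_in_i$, and (12) holds with $\delta_i=\bar d-1-n_i$.*

**Proof.** In both cases, Theorems 1–3 show that a suitable gain exists exactly when b) holds and $m_-(d)=p$. The latter equality is (12). For $q=p$, it means that all $\delta_i$ vanish, that is, $\mathcal L=\mathcal L_d$. $\square$

**Remark 3.** Under the assumptions of [1], $G=\operatorname{diag}(w^{r_i})(V_0+O(w))$, so $n_i=r_i$ and $\chi=1$. For $\bar d=r_{\max}+1$, formula (18) gives $m^*=p+\sum_i(r_{\max}-r_i)$, and $\tau=0$ in (17). Thus the reconstruction identity of [1, Theorem 2] is obtained with the same number of states as the GMB-ESO, and no ASO can use fewer.

### 4.3. Transient Behavior of the Estimation Error

The kernel in the next theorem is the one derived in [1, Theorem 3] for diagonal $V_0$ and $d_i=r_i+1$.

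**Theorem 4.** *Let Assumption 1 hold, let $\Sigma$ be left invertible with all invariant zeros in the open unit disc, and let $d\ge d^*$. Choose $\mu$ as in Theorem 1 and use (14) with any $\omega_i\in[0,1)$. Then $M$ is Schur stable. For $e(0)=0$,*

$$f_i(k)-\hat f_i(k)=\sum_{t=1}^kh_i(t)\Delta f_i(k-t),\qquad h_i(t)=\sum_{l=0}^{\min(d_i,t)-1}\binom{t-1}{l}(1-\omega_i)^l\omega_i^{t-1-l},$$

*with $0^0=1$. The kernel $h_i(t)$ is nonnegative, nonincreasing in $t$ and nondecreasing in $\omega_i$. In particular, step disturbances are reconstructed without overshoot or cross-channel coupling. Moreover,*

$$|f_i(k)-\hat f_i(k)|\le\frac{d_i}{1-\omega_i}\sup_{j\ge0}|\Delta f_i(j)|.$$

**Proof.** Stability follows from Lemma 5. By the same lemma, the transfer function of channel $i$ is

$$\frac{\psi_i(z)}{\pi_i(z)}=\sum_{l=0}^{d_i-1}\frac{(1-\omega_i)^l}{(z-\omega_i)^{l+1}}.$$

Expanding in $z^{-1}$ gives $h_i$. The number $h_i(t)$ is the probability of fewer than $d_i$ successes in $t-1$ independent trials with success probability $1-\omega_i$. This proves nonnegativity and both monotonicity claims. Evaluating the transfer function at $z=1$ gives $\sum_th_i(t)=d_i/(1-\omega_i)$, which proves the bound. $\square$

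## 5. Examples and Discussion

### 5.1. A Diagonal Gain Matrix Is Not Necessary

Let $A=0$ and $C=I_2$, and let $E$ be nonsingular and not diagonal. Then $r_1=r_2=1$ and $V_0=E$. With $\mu=0$, $K=0$, $H=I$ and $\omega_i=0$, formula (14) gives $L_1=I$ and $L_2=E^{-1}$. Hence $M^2=0$, and $\hat f(k)=f(k-2)$ for $k\ge2$. The identity in [1, Theorem 1] thus holds although $V_0$ is not diagonal.

### 5.2. A Diagonal Gain Matrix Is Not Sufficient

Writing $x^+$ for $x(k+1)$, consider

$$x_1^+=x_4+f_1,\quad x_2^+=x_3,\quad x_3^+=x_4,\quad x_4^+=f_2,\qquad y=(x_1,x_2).$$

This plant has vector relative degree $\{1,3\}$, no zeros, and $V_0=I$. However,

$$G=\begin{bmatrix}w&w^2\\0&w^3\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}w^{-1}&-w^{-2}\\0&w^{-3}\end{bmatrix},$$

so $d^*=(3,4)$. No ASO attains the delays $(r_1+1,r_2+1)=(2,4)$. By (19), attaining $d^*$ takes three extended states.

The construction in [1] uses its Eq. (4), which expresses $c_iA^{r_i}$ through rows $c_jA^\kappa$ with $\kappa\le\min(r_i,r_j-1)$, where $c_j$ is the $j$-th row of $C$. This is an additional hypothesis, and it fails here. When it holds and $V_0$ is diagonal, row $i$ of $G^{-1}$ has pole order $r_i$ at $w=0$. Then $d_i^*=r_i+1$, and (17) and (19) recover the reconstruction identity of [1, Theorem 1] with $\mu=\tau=0$.

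The transposed plant $(A^\top,C^\top,E^\top)$ behaves in the opposite way. Its gain matrix $\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$ is singular, so it has no vector relative degree. Yet it satisfies (7) with $d=(2,4)$ and $V=I$. The MB-ESO without registers is exact for

$$L_1=[\mathbf e_1+\mathbf e_4,\ \ \mathbf e_2+\mathbf e_3+\mathbf e_4],\qquad L_2=I.$$

### 5.3. Redundant Sensors Replace Extended States

Let $f_1$ and $f_2$ pass through delay lines of lengths three and five, so that $n=8$. Let the sensors be

$$y_1=wf_1,\qquad y_2=w^3f_2,\qquad y_3=w^3f_1,\qquad y_4=w^5f_2.$$

An output injection cuts the lines after $y_1$ and $y_2$. The driven lengths are therefore $1,3$ and the free lengths are $2,2$. For $\bar d=4,5,6$, formula (18) gives $m^*=2,2,4$.

For $\bar d=5$, a suitable injection produces

$$y_1=wf_1,\qquad y_2=w^3f_2+wy_1,\qquad y_3=w^2y_1-wy_2,\qquad y_4=w^2y_2.$$

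The retained outputs $y_3=-w^4f_2$ and $y_4=w^4(f_1+wf_2)$ satisfy (7), so no register is needed. With only two of the four original sensors, the same delay is either impossible or requires at least four extended states.

The arrangement of the free states also matters. If the two free chains are replaced by one of length four, the term $c=1$ in (18) raises $m^*$ to three for $\bar d=5$.

## 6. Conclusion and Future Work

### 6.1. Conclusion

For observable linear plants with noise-free measurements, an MB-ESO with registers is exact with delay $d$ for some gain precisely when the plant is left invertible, its zeros are at the origin, and $d\ge d^*$. For a common delay or a square plant, (18) and (19) give the least number of extended states. In these two cases, the nonlinear and time-varying corrections allowed in (2) cannot reduce this number, even if the error only has to remain bounded.

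### 6.2. Future Work

For unequal delays and $q>p$, existence is settled by Theorem 1, but only $m_-(d)\le m^*(d)\le m_+(d)$ has been proved. The two bounds coincide, for example, when all $\sigma_j=1$ or all $\delta_i\le1$. The general case is related to the dual of Morgan's problem [15–17]. A second question is how to use the freedom in Lemma 4 to reduce sensitivity to measurement noise.
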